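# THE SIZE OF LINEAR PROGRAMS FOR LINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S\subset E^n$ be the set of states reachable from the origin at time $T$ under

$$\frac{dx}{dt}=A(t)x+u,\qquad u(t)\in\operatorname{conv}\{w^1(t),\dots,w^q(t)\},$$

where $A$ and the $w^a$ are real analytic on $[0,T]$. We prove that, for each fixed system, $S$ lies within distance $\varepsilon$ of the projection of a polyhedron defined by $(\log 1/\varepsilon)^{2+o(1)}$ inequalities. The constants depend on the system, but the exponent 2 does not. When the data are constant, the set reached in $K$ Euler steps has an exact description by $(\log K)^{2+o(1)}$ inequalities.

The exponent cannot be lowered for single-input systems with $n\ge5$ that satisfy a Chebyshev condition, such as the chain of five integrators.

The main device is to fold the time interval onto itself repeatedly, remembering only the parity of the number of times each vertex of the control set is used. The results concern the size of the programs, not the work of constructing them.

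## Introduction

Van Slyke [13] treats a linear control problem as the search for the lowest point of a line in the reachable set. The system is

$$\frac{dx}{dt}=A(t)x+u,\qquad x(0)=0,\qquad u(t)\in U(t),\qquad 0\le t\le T. \tag{1}$$

Here we take $U(t)=\operatorname{conv}\{w^1(t),\dots,w^q(t)\}$, and we write $S$ for the set of values $x(T)$ produced by measurable controls. In his last section Van Slyke divides time into $K$ steps of length $\Delta t=T/K$. For constant data this replaces $S$ by

$$S_K=\sum_{i=0}^{K-1}\Delta t\,(\mathrm{Id}+\Delta t\,A)^i\,U, \tag{2}$$

and gives a linear program with one generalized upper bound for each step. The same columns serve for every objective and every terminal condition. He ends by suggesting that more accurate programs of the same form be obtained from the Runge-Kutta method.

This leads to a question. *If the form of the program is left entirely free, how many inequalities are needed to represent the reachable set to a given accuracy?*

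Say that $P\subset E^n$ has *size* at most $N$ if it is the projection of a set defined by $N$ linear inequalities and any number of linear equations. Let $N(\varepsilon)$ be the least size of a set within Hausdorff distance $\varepsilon$ of $S$. We prove (Theorem III.2.1) that for analytic data and small $\varepsilon$,

$$N(\varepsilon)\le C\,(\log 1/\varepsilon)^2(\log\log 1/\varepsilon)^C, \tag{3}$$

with $C$ depending on the system. For constant data, $S_K$ itself obeys the same bound with $K$ in place of $1/\varepsilon$ (Theorem III.1.1). For single-input systems with $n\ge5$ that satisfy a Chebyshev condition, we prove (Theorem III.3.3)

$$N(\varepsilon)\ge c\,(\log1/\varepsilon)^2/(\log\log1/\varepsilon)^3. \tag{4}$$

For these systems the best accuracy attainable with $N$ inequalities is therefore $\exp(-N^{1/2+o(1)})$.

Time-stepping is far from this. A sum of $K$ linear images of $U$ has plane projections with at most $qK$ vertices. Already for the double integrator, then, its error is at least of order $K^{-2}$, whatever integration rule is used. Second-order schemes and their limitations are studied by Veliov [14] and by Baier and Lempio [1]. Higher order is obtained in [6], [7], [11] by replacing $U$ with curved sets of moments of the control, so that the resulting programs are no longer linear. Haddad and Halder [8] describe the boundary of $S$ for chains of integrators. I know of no earlier bound on $N(\varepsilon)$ for general systems that is smaller than a power of $1/\varepsilon$.

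The closest work lies in the theory of extended formulations. Ben-Tal and Nemirovski [2] approximate a disc with $O(\log1/\varepsilon)$ inequalities; see also [9]. Bogomolov, Fiorini, Maksimenko and Pashkovich [3] describe the convex hull of the points $(i,i^2,\dots,i^d)$, $1\le i\le K$, with $O(\log K)^{\lfloor d/2\rfloor}$ inequalities. Their polytope is one vertex figure of $S_K$ for a chain of integrators. It records only the controls that differ from a constant at one instant, and the exponent in their bound grows with the dimension. Their proof uses the fact that its slacks are products. The slacks of a whole reachable set are sums, over time, of the distance to the upper envelope of $q$ switching functions, and a different method is needed.

Chapter I recalls the relation between size and slack. Chapter II proves a decomposition theorem for the slack, which is the heart of the paper. Chapter III applies it to control and proves (4). An appendix contains the fact from function theory that we use.

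Statements and equations share one numbering within each section, and a Roman numeral is prefixed for references to another chapter. Proofs end with ///.

## Chapter I: Size and Slack

**0. Notation:** For a compact convex set $P$ and a row vector $\pi$, put $\mu_P(\pi)=\max_{x\in P}\pi x$. The Hausdorff distance between two such sets is the largest difference of their functions $\mu$ on unit vectors. The size of a vector sum is at most the sum of the sizes. We write $\log$ for the logarithm to base 2. The symbol $[\,\cdot\,]$ is 1 or 0 according as the enclosed statement is true or false. The letters $C,c$ denote positive constants that may change from line to line.

**1. Factorizations:** The first lemma is one half of the theorem of Yannakakis [15]. The second is an approximate form of the other half, proved by a device of Rothvoß [12].

**1.1 Lemma:** *If a nonempty set $P$ has size $N$, there are $N+1$ nonnegative functions on $P$ such that every affine function nonnegative on $P$ is a nonnegative combination of them.*

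**Proof:** Choose a preimage of each point of $P$. Take the slacks of the $N$ inequalities at this preimage, together with the constant 1, and apply linear programming duality. ///

**1.2 Lemma:** *Let $Q\subset E^n$ be the convex hull of finitely many points $x(u)$, and let $g(u)\in E^N$ be nonnegative vectors. Suppose that for each unit $\pi$ there is a row $f(\pi)\ge0$ with*

$$|\mu_Q(\pi)-\pi x(u)-f(\pi)g(u)|\le\delta\quad\text{for all }u. \tag{1.3}$$

*Then some set of size at most $3N+2n+2$ contains $Q$ and lies within $2(N+n+1)\delta$ of it.*

**Proof:** Delete the components of $g$ that vanish for all $u$. By (1.3) the rows $r(\pi)=(\mu_Q(\pi),-\pi,-f(\pi))$ then form a bounded set. From it choose a basis $r(\pi^1),\dots,r(\pi^k)$ of its span, with volume at least half the supremum over all such bases. By Cramer's rule every $r(\pi)$ is a combination of this basis with coefficients of absolute value at most 2. Put

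$$P=\{x:\ |r(\pi^i)(1,x,y)|\le\delta\ \ (i=1,\dots,k)\ \text{ for some }y\ge0\}.$$

Taking $y=g(u)$ shows that $Q\subset P$. For $x\in P$ and unit $\pi$,

$$\mu_Q(\pi)-\pi x\ge r(\pi)(1,x,y)\ge-2k\delta,$$

and $k\le N+n+1$. ///

**1.4 Remark:** Suppose the line in Van Slyke's problem passes through the center of a ball of radius $\rho$ contained in $S$. A convex set within $\varepsilon<\rho$ of $S$ lies between the dilations of $S$ by $1\pm\varepsilon/\rho$ about that center. It therefore gives the optimal value with error $O(\varepsilon/\rho)$.

## Chapter II: Folding a Control

**0. The decomposition theorem:** Fix $q$ and $\beta\ge1$. All constants in this chapter depend only on these two numbers. The numbers $1,\dots,q$ are called *labels*.

Let $p_1,\dots,p_q$ be holomorphic near the disc $|z|\le6$ and real on the real axis. We call $p=(p_1,\dots,p_q)$ *tame* if each function $f$ of the form $p_a-p_b$ or $p_a'-p_b'$ satisfies

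$$\max_{|z|\le6}|f|\le\beta\max_{|z|\le3}|f|. \tag{0.1}$$

Let $K\ge4$ and $L=\lceil\log K\rceil$. A *control* $u$ assigns a label to each time $t=i2^{-L}$, $0\le i<K$. With $p_*=\max_ap_a$, its *slack* is

$$\sigma_p(u)=\sum_t\big(p_*(t)-p_{u(t)}(t)\big). \tag{0.2}$$

A *cell* of level $\ell$, for $0\le\ell\le L$, is a dyadic interval $J=[x_J,x_J+h)\subset[0,1)$ of length $h=2^{-\ell}$. Its two halves are its *children*. It is *live* if it lies in $[0,K2^{-L})$. The maximal live cells are called *initial*. They partition $[0,K2^{-L})$, and each level has at most one. For every cell put

$$\nu_J(a,b)=h\max_{|z-x_J|\le2h}|p_a'(z)-p_b'(z)|.$$

This is a pseudometric on the labels, and it bounds the oscillation of $p_a-p_b$ on $J$. If $J'$ is a child of $J$, then $\nu_{J'}\le\nu_J/2$. Inequalities between functions of two labels are always meant entrywise.

A function $\varphi(\xi)=\text{const}+(p_a-p_b)(x_J+\xi)$, with $J$ of level $\ell$, is *flat at level $\ell$* if $\varphi(0)\ge2\nu_J(a,b)$. In particular, nonnegative constants are flat.

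Let $\Xi_\ell$ be the set of multiples of $2^{-L}$ in $[0,2^{-\ell})$. Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb F_2^q$. For a set $X$ of live cells of level $\ell$, the *folded control* is

$$u_X(\xi)=\sum_{J\in X}e_{u(x_J+\xi)}\in\mathbb F_2^q,\qquad\xi\in\Xi_\ell .$$

An *elementary function* for a pair $(X,X')$ of such sets is a function of $u$ of the form

$$\sum_{\xi\in\Xi_\ell}\varphi(\xi)\,[u_X(\xi)=v]\,[u_{X'}(\xi)=v'], \tag{0.3}$$

where $v,v'\in\mathbb F_2^q$ and $\varphi$ is flat at level $\ell$.

**0.4 Theorem (Decomposition):** *For each level $\ell$ there is a list of at most $CL(\log L)^C$ pairs $(X,X')$, depending only on $K,q,\beta$, with the following property. For every tame $p$, the slack $\sigma_p$ is a finite sum of elementary functions for listed pairs.*

The idea is as follows. Away from a few cells the best label is constant, so its contribution to a folded control is known and can be subtracted. Any departure from the best label corrupts what remains, but it also creates slack. Section 1 measures these two effects. Section 2 chooses the folds so that the slack exceeds the damage. Section 3 adds up the account.

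**1. Windows:** Apply Lemma A.1 to each nonzero difference $p_a-p_b$. Let $\Sigma$ consist of the point 0 and the roots of all the resulting polynomials. Then $|\Sigma|\le d_1:=1+q^2d$. With $d,C_0$ as in that lemma, choose an integer $H\ge3$ such that $C_0^2/H+d/(H-2)\le1/6$.

A cell $J$ of length $h$ is *bad* if $|x_J-\zeta|\le Hh$ for some $\zeta\in\Sigma$, which we call a *witness* for $J$. Otherwise it is *good*. A witness for a cell is also a witness for its parent, so children of good cells are good. The cell $[0,1)$ is bad. Each level has at most $B:=d_1(2H+1)$ bad cells.

A *window* is the union of a maximal run of consecutive bad cells of one level. Each window of level $\ell+1$ lies in a window of level $\ell$, so the windows form a tree. Put $\delta_W=\max_I\nu_I$, the maximum being over the cells that make up $W$. This too is a pseudometric.

**1.1 Lemma:**

*(a) Fewer than $d_1$ windows have more than one child in the tree.*

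*(b) If $J$ is good, then $|p_a(x_J)-p_b(x_J)|\ge3\nu_J(a,b)$ for all $a,b$.*

*(c) There is a constant $\kappa>0$ such that $\kappa\delta_W\le\nu_J\le\delta_W/2$ whenever $J$ is a child of a cell of $W$. Hence $\kappa\delta_W\le\delta_{W'}\le\delta_W/2$ for every child window $W'$ of $W$.*

**Proof:** (a) The cells of one level with a given witness are consecutive, so they lie in one window. As the level varies, these windows form a path from the root. The tree is thus a union of at most $d_1$ such paths.

(b) Let $f=p_a-p_b\not\equiv0$. Since $0\in\Sigma$, we have $h<1/H$. On the disc $|z-x_J|\le2h$, Lemma A.1(a) gives $h|f'/f|\le1/6$. Hence $|f|\le e^{1/3}|f(x_J)|$ there, and $\nu_J(a,b)\le\frac16e^{1/3}|f(x_J)|\le\frac13|f(x_J)|$.

(c) The discs that define $\delta_W$ lie in the disc concentric with that of $J$ and $B+2$ times as large. Apply Lemma A.1(b) to $p_a'-p_b'$ for the lower bound. The upper bound was noted in Section 0. ///

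Let $J$ be a good cell and $J_0$ the largest good cell containing it. By (b), one label attains $p_*$ throughout $J_0$. Fix such a label for each $J_0$, and call it $s(J)$. Put $\omega_J=\nu_{J_0}$. Both $s(J)$ and $\omega_J$ pass unchanged to children.

In a window the loss $p_*-p_a$ may be much larger than $\delta_W$. We remove the excess by subtracting a constant:

$$c_W(a)=\max_b\ \inf_{y\in W}\big(p_b(y)-p_a(y)-3\delta_W(a,b)\big),\qquad \lambda_W(a,x)=p_*(x)-p_a(x)-c_W(a).$$

**1.2 Lemma:** *Let $x\in W$.*

*(a) $0\le c_W(a)\le c_{W'}(a)$ for every child window $W'$ of $W$.*

*(b) $|\lambda_W(a,x)-\lambda_W(a',x)|\le(B+3)\delta_W(a,a')$.*

*(c) $\lambda_W(a,x)\ge0$. If $J$ is a good child of a cell of $W$, then $\lambda_W(a,x_J)\ge3\nu_J(a,s(J))$.*

**Proof:** For (a), take $b=a$ to get the first inequality. The second holds because $W'\subset W$ and $\delta_{W'}\le\delta_W$.

For (b), write

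$$p_a(x)+c_W(a)=\max_b\inf_{y\in W}\big(p_b(y)+p_a(x)-p_a(y)-3\delta_W(a,b)\big).$$

The oscillation of $p_a-p_{a'}$ on $W$ is at most $B\delta_W(a,a')$. So replacing $a$ by $a'$ changes each bracket by at most $(B+3)\delta_W(a,a')$.

For (c), taking $y=x$ gives

$$\lambda_W(a,x)\ge\min_b\big(p_*(x)-p_b(x)+3\delta_W(a,b)\big)\ge0 .$$

At $x=x_J$, Lemma 1.1 bounds each bracket below by $3\nu_J(s(J),b)+3\nu_J(a,b)\ge3\nu_J(a,s(J))$. ///

**2. The choice of folds:** A *scheme* is a partition of the live cells of each level into *classes*, subject to one condition: the left children of the members of a class lie in a single class, and so do the right children.

These sets of left children and of right children are called *pieces*. An initial cell also forms a piece by itself. Every class is then a disjoint union of pieces.

Put $\Gamma=2(B+5)$. A scheme is *safe* for $p$ if, whenever a class contains a bad cell lying in the window $W$ of that level, every other member $J$ of the class is good and

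$$\omega_J\ge2\Gamma\delta_W. \tag{2.1}$$

**2.2 Lemma:** *There is a collection of schemes, depending only on $K,q,\beta$, such that:*

*(a) every tame $p$ has a safe scheme in the collection;*

*(b) every partition has at most $C(\log L)^C$ classes;*

*(c) for each $\ell\ge1$, the pair of partitions at levels $\ell-1$ and $\ell$ takes at most $CL(\log L)^C$ values.*

**Proof:** Choose an integer $G\ge4$ with $\kappa\ge2^{-G/4}$. Choose $m$ with $\kappa(2^m/B)^{1/2}\ge2\Gamma$. Put $M=\lceil B^2d_1G(1+\log L)\rceil$, and let $\mathbb V$ be a vector space over $\mathbb F_2$ with between $2M$ and $4M$ elements.

*Hash maps.* There is a family $\Theta$ of $ML+1$ linear maps $\mathbb F_2^L\to\mathbb V$ such that, for any $M$ nonzero vectors, some $\theta\in\Theta$ annihilates none of them. Indeed, a random map fails on a given $M$-tuple with probability at most $1/2$, and there are at most $2^{ML}$ tuples. For a cell $J$, let $\theta(J)$ be the value of $\theta$ on the first $L$ binary digits of $x_J$.

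*The collection.* Let $v(j)$ be the exponent of 2 in $j$, and put

$$\Lambda_\ell=\{j:\ 1\le j\le\ell,\ \ \ell-j<G2^{v(j)}\}.$$

Each value of $v(j)$ occurs at most $G$ times here, so $|\Lambda_\ell|\le G(1+\log L)$. A scheme is specified by a map $\theta\in\Theta$ and by sets $R_\ell\subset\Lambda_\ell$ satisfying

$$|R_\ell|\le d_1G,\qquad R_{\ell+1}\subset R_\ell\cup\{\ell+1\}. \tag{2.3}$$

Two live cells of level $\ell$ belong to the same class when they agree in all of the following:

- the residue of $2^\ell x_J$ modulo $2^m$;
- the value $\theta(J)$;
- the value of $\theta$ on the ancestor of level $j$, for every $j\in R_\ell$.

By linearity and (2.3), these data for a child are determined by the data for its parent and by which half it is. So we have a scheme. It has at most $2^m(4M)^{1+d_1G}$ classes at each level. Two consecutive partitions are determined by $\theta,R_{\ell-1},R_\ell$. This proves (b) and (c).

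*The scheme for a given $p$.* Call $\alpha$ a *branching level* if some window of level $\alpha$ has more than one child. Take

$$R_\ell=\{j:\ \alpha<j\le\ell\ \text{ and }\ \ell-\alpha\le G2^{v(j)}\ \text{ for some branching level }\alpha\}.$$

Clearly $R_\ell\subset\Lambda_\ell$. The $j$ contributed by one $\alpha$ are multiples of a common power of two that is at least $(\ell-\alpha)/G$, so there are at most $G$ of them. Thus (2.3) holds.

Every $j\in\bigcup_\ell R_\ell$ satisfies $0<j-\alpha\le G2^{v(j)}$ for some branching level $\alpha$. The union therefore has at most $d_1G(1+\log L)$ members. So we can choose $\theta\in\Theta$ to be one-to-one on the bad cells of level $j$, simultaneously for all $j$ in this union.

*Safety.* Let $I$ be a bad cell of level $\ell$ in the window $W$, and let $J\ne I$ be in its class. Let $k\le\ell$ be the last level at which the ancestor of $J$ is bad, counting $J$ as its own ancestor. Let $\alpha\le k$ be the last level at which the ancestors of $I$ and $J$ lie in a common window $W^*$.

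This window contains at most $B2^{\ell-\alpha}$ cells of level $\ell$, while the positions of $I$ and $J$ differ by at least $2^m$ cells. Hence

$$2^{\ell-\alpha}\ge2^m/B>1 .$$

Suppose that $k-\alpha\ge2(\ell-\alpha)/G$. Then $k>\alpha$, so $\alpha$ is a branching level. The interval $(\alpha,k]$ contains a multiple $j$ of the largest power of two not exceeding $k-\alpha$, and this $j$ belongs to $R_\ell$. The ancestors of $I$ and $J$ at level $j$ are distinct bad cells, so $\theta$ separates them. This is a contradiction.

Thus $k-\alpha<2(\ell-\alpha)/G$. In particular $k<\ell$, so $J$ is good, and its largest good ancestor has level $k+1$. Applying Lemma 1.1(c) along both paths from $W^*$ gives

$$\omega_J\ge\kappa^{k-\alpha+1}\delta_{W^*}\ge\kappa^{k-\alpha+1}2^{\ell-\alpha}\delta_W\ge\kappa\,2^{(\ell-\alpha)/2}\delta_W\ge2\Gamma\delta_W.\qquad///$$

**3. Proof of the decomposition theorem:** We first define the lists. In each class of each scheme, order the pieces by their leftmost cells. A *block* is either a single piece or the union of an initial segment of these pieces, possibly empty, with at most one piece omitted. List all pairs of blocks from a common class. By Lemma 2.2 the lists have the required length.

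Now fix a tame $p$ and a safe scheme. Write $F\succeq F'$ if $F-F'$, as a function of $u$, is a finite sum of elementary functions for listed pairs.

*Parity vectors.* Let $\omega$ be a symmetric nonnegative function of two labels. For $y\in\mathbb F_2^q$ of even weight, put

$$|y|_\omega=\min\Big\{\sum_i\omega(a_i,b_i):\ y=\sum_i(e_{a_i}+e_{b_i})\Big\}.$$

This is subadditive in $y$, and monotone and homogeneous in $\omega$. If $\omega$ is a pseudometric, then $|e_a+e_b|_\omega=\omega(a,b)$. The reason is that a multigraph whose only odd vertices are $a$ and $b$ contains a path between them.

For $y$ of odd weight and a window $W$, fix a label $a_W(y)$ that minimizes $|y+e_a|_{\delta_W}$.

*Potentials.* Let $X$ be a set of live cells of level $\ell$ with at most one bad member. Put

$$y_X(\xi)=u_X(\xi)+\sum_{J\in X\text{ good}}e_{s(J)} .$$

If all members of $X$ are good, then $y_X$ has even weight. With $\omega_X=\min_{J\in X}\omega_J$, define

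$$\Phi(X)=\sum_{\xi\in\Xi_\ell}|y_X(\xi)|_{\omega_X},\qquad\Phi(\emptyset)=0. \tag{3.1}$$

If $X$ has a bad member $I$, in the window $W$, then $y_X$ has odd weight. Define

$$\Phi(X)=\sum_{\xi\in\Xi_\ell}\Big(\lambda_W(a,x_I+\xi)+\Gamma\,|y_X(\xi)+e_a|_{\delta_W}\Big),\qquad a=a_W(y_X(\xi)). \tag{3.2}$$

Each piece $X$ also has an *inherited potential* $\Phi^-(X)$. If $X$ consists of the left or right children of a class $Z$, it is the part of the sum $\Phi(Z)$ over the corresponding half of the values of $\xi$. If $X=\{J\}$ with $J$ initial, it is the part of the sum (0.2) over the times in $J$. The following sum then telescopes:

$$\sigma_p=\sum_{\text{classes }Z}\Big(\sum_{\text{pieces }X\subset Z}\Phi^-(X)-\Phi(Z)\Big)+\sum_{\text{classes }Z\text{ of level }L}\Phi(Z). \tag{3.3}$$

At level $L$ we have $\Xi_L=\{0\}$. By Lemma 1.2(c), $\Phi(Z)$ is then a nonnegative number determined by $u_Z(0)$, so $\Phi(Z)\succeq0$.

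It remains to treat each bracket in (3.3), which we do in three steps. In each step we fix the values of the folded controls involved and check that the difference of the summands is a flat function of $\xi$.

*Step 1. If a piece $X$ has only good cells, then $\Phi^-(X)\succeq\Phi(X)$.*

If $X$ comes from a class of good cells, the two potentials are equal.

Suppose $X$ comes from a class $Z$ with a bad cell in the window $W$. Let $J\in X$ be the child of that cell, and let $s=s(J)$. Let $y$ be the value of $y_Z$, so that the value of $y_X$ is $y+e_s$. Put $a=a_W(y)$. The difference of the summands is

$$\varphi(\xi)=\lambda_W(a,x_J+\xi)+\Gamma|y+e_a|_{\delta_W}-|y+e_s|_{\omega_X}.$$

On $J$ this is a constant plus $(p_s-p_a)(x_J+\xi)$. Since $\omega_X\le\nu_J\le\delta_W$,

$$|y+e_s|_{\omega_X}\le|y+e_a|_{\delta_W}+\nu_J(a,s).$$

Lemma 1.2(c) now gives $\varphi(0)\ge2\nu_J(a,s)$.

Suppose finally that $X=\{J\}$ with $J$ initial. Let $J_0$ be the largest good cell containing $J$, and let $s=s(J)$. Where $u$ takes the value $a$, the difference is

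$$\varphi(\xi)=(p_s-p_a)(x_J+\xi)-\nu_{J_0}(a,s).$$

If $J=J_0$, this is flat by Lemma 1.1(b). Otherwise that lemma and the oscillation bound on $J_0$ give $\varphi(0)\ge\nu_{J_0}(a,s)\ge2\nu_J(a,s)$.

*Step 2. If $X,X'$ are disjoint blocks of good cells from one class, then $\Phi(X)+\Phi(X')\succeq\Phi(X\cup X')$.*

We have $y_{X\cup X'}=y_X+y_{X'}$ and $\omega_{X\cup X'}=\min(\omega_X,\omega_{X'})$. So the difference of the summands is a nonnegative constant.

Steps 1 and 2 dispose of a class without a bad cell. Now let the class $Z$ have a bad cell $I$, lying in the piece $X$ and the window $W$. The same two steps combine the remaining pieces into $\Phi(X')$, where $X'=Z\setminus X$.

*Step 3. $\Phi^-(X)+\Phi(X')\succeq\Phi(Z)$.*

Let $y,y'$ be the values of $y_X,y_{X'}$. The summand of $\Phi^-(X)$ has the form

$$\lambda_W(a,x_I+\xi)+c'+\Gamma r,$$

where the label $a$ and the numbers $c',r$ depend only on $y$, and

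$$c'\ge0,\qquad |y+e_a|_{\delta_W}\le r/2 .$$

For an initial cell this holds with $y=e_a$, $c'=c_W(a)$ and $r=0$. Otherwise let $\widehat W$ be the parent window, and take $a=a_{\widehat W}(y)$, $c'=c_W(a)-c_{\widehat W}(a)$ and $r=|y+e_a|_{\delta_{\widehat W}}$. The two inequalities then follow from Lemmas 1.2(a) and 1.1(c).

Put $r'=|y'|_{\delta_W}$. By (2.1), the summand of $\Phi(X')$ is a constant that is at least $2\Gamma r'$.

Let $b=a_W(y+y')$ and $r''=|y+y'+e_b|_{\delta_W}$. By the choice of $b$ and by subadditivity,

$$r''\le r/2+r',\qquad\delta_W(a,b)\le r/2+r'+r''\le r+2r'.$$

In the difference of the summands the function $p_*$ cancels. What is left is $\varphi(\xi)=\text{const}+(p_b-p_a)(x_I+\xi)$. By Lemma 1.2(b),

$$\varphi(0)\ge\Gamma(r+2r'-r'')-(B+3)\delta_W(a,b)\ge\Big(\frac\Gamma2-B-3\Big)\delta_W(a,b)\ge2\nu_I(a,b).$$

So $\varphi$ is flat. Every bracket in (3.3) is therefore $\succeq0$, and Theorem 0.4 is proved. ///

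## Chapter III: Applications to Linear Control

**0. Introduction:** In Theorem II.0.4 the lists do not depend on $p$, but the flat functions do. To apply Lemma I.1.2 we must generate them from a few fixed nonnegative functions. This can be done exactly for constant data, and with a very small error for analytic data.

**1. The discretized problem:**

**1.1 Theorem:** *Let $A$ and the polytope $U$ be constant. There is $C=C(A,q,T)$ such that, for all large $K$, the set $S_K$ of (2) has size at most $C(\log K)^2(\log\log K)^C$.*

**Proof:** Take $K\ge4$ so large that $\Delta t\|A\|\le1/2$. Put $L=\lceil\log K\rceil$ and $A_K=2^L\ln(\mathrm{Id}+\Delta tA)$. Then $\|A_K\|\le4T\|A\|$. Let $\gamma^a(z)=\Delta t\,e^{zA_K}w^a$. The set $S_K$ is the convex hull of the points $x(u)=\sum_t\gamma^{u(t)}(t)$, and with $p_a=\pi\gamma^a$ we have

$$\mu_{S_K}(\pi)-\pi x(u)=\sigma_p(u).$$

The differences of the $p_a$, and their derivatives, solve the scalar differential equation of order $n$ given by the characteristic polynomial of $A_K$. Its coefficients are bounded independently of $K$. The ratio of the two maxima in (II.0.1) is continuous in these coefficients and in the initial data, which we may take on the unit sphere. By compactness, $p$ is tame with one $\beta$ for all $\pi$ and $K$.

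The solution space is invariant under translation. So the flat functions at level $\ell$, restricted to $\Xi_\ell$, lie in a space of dimension at most $n+1$ that contains the constants and does not depend on $\pi$. Give this space the maximum norm. Take a $\frac12$-net of its unit ball with at most $5^{n+1}$ members. The convex hull of the net contains the ball of radius $\frac12$.

A flat function satisfies $|\varphi-\varphi(0)|\le\varphi(0)/2$ on $\Xi_\ell$. It is therefore a nonnegative combination of the nonnegative functions $1+\chi$, with $\chi$ in the net.

Substitute these functions for $\varphi$ in (II.0.3), for all listed pairs and all $v,v'$. This gives at most $CL^2(\log L)^C$ nonnegative functions of $u$, and every $\sigma_p$ is a nonnegative combination of them. Apply Lemma I.1.2 with $\delta=0$. ///

**2. The continuous problem:** Let $Y(t)$ be the fundamental matrix of $dx/dt=A(t)x$.

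**2.1 Theorem:** *Let $A,w^1,\dots,w^q$ be real analytic on $[0,T]$. There is a constant $C$, depending on the system, such that for all small $\varepsilon$*

$$N(\varepsilon)\le C(\log1/\varepsilon)^2(\log\log1/\varepsilon)^C.$$

**Proof:** With $\gamma^a(t)=Y(T)Y^{-1}(t)w^a(t)$ we have

$$\mu_S(\pi)=\int_0^T\max_a\pi\gamma^a(t)\,dt .$$

The $\gamma^a$ extend holomorphically to a neighborhood of $[0,T]$. Cutting $[0,T]$ into a fixed number of short intervals expresses $S$ as a vector sum, and both sizes and errors add. After rescaling, we may therefore assume that $T=1$ and that the $\gamma^a$ are holomorphic near $|z|\le6$.

The functions $p_a=\pi\gamma^a$ and their derivatives lie in one finite-dimensional space. Both maxima in (II.0.1) are norms on this space. So $p$ is tame with one $\beta$ for all $\pi$.

Take $K=2^L$. Let $Q$ be the convex hull of the points $x(u)=2^{-L}\sum_t\gamma^{u(t)}(t)$. For unit $\pi$ the integrand above is uniformly Lipschitz, so $Q$ is within $C2^{-L}$ of $S$. Moreover

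$$\mu_Q(\pi)-\pi x(u)=2^{-L}\sigma_p(u)\le C .$$

Let $\varphi(\xi)=\sum_kc_k\xi^k$ be flat at level $\ell$. Put $h=2^{-\ell}$, and let $\nu=\nu_J(a,b)$ be as in the definition of flatness. Cauchy's estimate for $\varphi'$ on the disc of radius $2h$ gives

$$\sum_{k\ge1}|c_k|h^k\le\sum_{k\ge1}2^{1-k}\nu=2\nu\le c_0 .$$

Hence the Taylor polynomial of $\varphi$ of degree $D$ is a nonnegative combination of

$$1\quad\text{and}\quad1\pm(\xi/h)^k,\qquad k=1,\dots,D, \tag{2.2}$$

all of which are nonnegative on $[0,h]$.

By Lemma A.1(b), $|\varphi'|\le C_0^2h^{-d-1}\nu$ on the disc of radius 2. Cauchy's estimate on this larger disc gives

$$\sum_{k>D}|c_k|h^k\le2C_0^2\,(h/2)^{D-d}\,\nu .$$

Choose $D=D_\ell=d+\lceil L/(\ell+1)\rceil$. Since $\varphi\ge\nu$ on $[0,h]$, truncation changes $\varphi(\xi)$ there by at most $2C_0^22^{-L}\varphi(\xi)$.

Truncate every flat function in the decomposition of $\sigma_p$. All terms are nonnegative, so the total change is at most $2C_0^22^{-L}\sigma_p(u)$. Thus (I.1.3) holds with $\delta=C2^{-L}$, where the components of $g$ are obtained by substituting (2.2) into (II.0.3).

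Since $\sum_\ell D_\ell=O(L\log L)$, there are at most $CL^2(\log L)^C$ components. Lemma I.1.2 gives a set of that size within $CL^32^{-L}$ of $S$. Take $L=\lceil2\log1/\varepsilon\rceil$. ///

**3. The exponent cannot be lowered:** We use switching functions with two double zeros, and test them against controls with one short pulse. The slack is then comparable with

$$F_0(t;r,r')=(1+|t-r|)^2(1+|t-r'|)^2,\qquad t,r,r'\in\{0,\dots,2^L-1\}. \tag{3.1}$$

**3.2 Lemma:** *Let $F(t;r,r')=\sum_{k=1}^Nf_k(r,r')g_k(t)$ with $f_k,g_k\ge0$, and suppose that $F_0\le F\le C_1F_0$. If $L$ is large in terms of $C_1$, then $N\ge cL^2/(\log L)^3$.*

**Proof:** We may assume that $N\le L^2$ and that $\max g_k=1$ for each $k$. Then $f_k\le C_12^{4L}$. Round every value of $g_k$ upward to one of the numbers $2^{-j}$, $0\le j\le5L$. This at most doubles $F$ and adds at most $NC_12^{-L}\le1$. So we now have $F_0\le F\le C_2F_0$ with $C_2=2C_1+1$, and each $g_k$ takes at most $5L+1$ values.

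Let $m$ be the least power of two that is at least $L^2$, and let $\lambda=\lfloor L/(2\log m)\rfloor$. Partition the range of $t$ into consecutive intervals of length $m^j$, for each $j=0,\dots,\lambda$. Each partition has at least $2^{L/2}$ intervals.

Let $t$ be uniformly distributed. Let $H_{k,j}$ be the entropy, in natural units, of $g_k(t)$ given the interval of length $m^j$ that contains $t$. It lies between 0 and $\ln(5L+1)$. So for some $j\ge1$,

$$\sum_k(H_{k,j}-H_{k,j-1})\le\eta:=\frac{N\ln(5L+1)}{\lambda}.$$

Choose uniformly an interval $I$ of length $m^j$. Then choose, uniformly and independently, a point $t\in I$ and one of the $m$ subintervals $I'\subset I$ of length $m^{j-1}$. Let $r$ be the first point of $I'$, and put

$$Z=\{k:\ g_k(t)\notin g_k(I')\}.$$

Given $I$ and $I'$, let $z$ be the probability that $k\in Z$. The relative entropy of the distribution of $g_k$ on $I'$ with respect to its distribution on $I$ is at least $-\ln(1-z)\ge z$. The mean of this relative entropy is $H_{k,j}-H_{k,j-1}$. Hence the mean of $|Z|$ is at most $\eta$.

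It follows that $|Z|>4\eta$ has probability at most $1/4$. Also $|t-r|<|I|/8$ has probability at most $1/2$. So at least $2^{L/2}/4$ intervals $I$ admit a choice of $(t,I')$ with

$$|Z|\le4\eta,\qquad|t-r|\ge|I|/8 .$$

Fix one such choice for each of these intervals, and call $\{(k,g_k(t)):k\in Z\}$ its *record*.

We claim that no three intervals have the same record. Otherwise two of them are not adjacent. Let $(I,I',t,r,Z)$ belong to the first, and let $r'$ be the chosen point of the second. Then $D=|t-r'|\ge|I|$, and

$$F(t;r,r')\ge|I|^2D^2/64 .$$

For $k\in Z$ we have $g_k(t)=g_k(r')$. These terms together contribute at most $F(r';r,r')\le4C_2D^2$. For $k\notin Z$ we have $g_k(t)=g_k(t')$ for some $t'\in I'$. Each such term is at most $F(t';r,r')\le4C_2|I'|^2D^2$. Hence

$$F(t;r,r')\le4C_2(N+1)|I|^2D^2/m^2 .$$

Since $m^2\ge L^4$, the two bounds conflict for large $L$. This proves the claim.

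Counting the possible records now gives $(N(5L+1)+1)^{4\eta}\ge2^{L/2}/8$. So $\eta\ge cL/\log L$, and $N=\eta\lambda/\ln(5L+1)\ge cL^2/(\log L)^3$. ///

**3.3 Theorem:** *Let $U(t)$ be the segment $[-b(t),b(t)]$, with $A$ and $b$ analytic, and put $\gamma(t)=Y(T)Y^{-1}(t)b(t)$. Suppose that $n\ge5$, and that for every $\pi\ne0$ the function $\pi\gamma$ has at most $n-1$ zeros in $[0,T]$, counted with multiplicity. Then for all small $\varepsilon$*

$$N(\varepsilon)\ge c(\log1/\varepsilon)^2/(\log\log1/\varepsilon)^3.$$

**Proof:** For $\rho,\rho'\in[0,T/2]$, solving $n-1$ homogeneous linear equations gives a unit $\pi$ with

$$\pi\gamma(s)=(s-\rho)^2(s-\rho')^2(T-s)^{n-5}\chi(s).$$

By hypothesis $\chi$ has no zero on $[0,T]$, and we choose the sign of $\pi$ to make it positive. Up to sign, $\chi(s)$ is a divided difference of $\pi\gamma$, so it is continuous in $(\pi,\rho,\rho',s)$. The admissible triples $(\pi,\rho,\rho')$ form a compact set. Hence $c\le\chi\le C$ uniformly.

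Put $L=\lfloor\frac15\log1/\varepsilon\rfloor$ and $\tau=T2^{-L-1}$. For an integer $0\le t<2^L$, let $x_t\in S$ be the point reached by using $-b$ on $[\tau t,\tau(t+1)]$ and $+b$ at all other times.

Take a set of size $N(\varepsilon)$ within $\varepsilon$ of $S$, and add to it the cube $[-\varepsilon,\varepsilon]^n$. The sum $P$ contains $S$, lies within $(1+\sqrt n)\varepsilon$ of it, and has size at most $N(\varepsilon)+2n$.

For integers $0\le r,r'<2^L$, take the $\pi$ that belongs to $\rho=\tau r$ and $\rho'=\tau r'$. The affine function $\mu_S(\pi)+(1+\sqrt n)\varepsilon-\pi x$ is nonnegative on $P$. Its value at $x_t$ is

$$2\int_{\tau t}^{\tau(t+1)}\pi\gamma(s)\,ds+(1+\sqrt n)\varepsilon .$$

This lies between two positive constant multiples of $\tau^5F_0(t;r,r')$. The upper bound uses $\varepsilon\le2^{-5L}$. For the lower bound, note that $|s-\tau r|\ge\tau(1+|t-r|)/6$ on the middle third of the interval, and likewise for $r'$. Lemmas I.1.1 and 3.2 complete the proof. ///

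**3.4 Corollary:** *Let $(A,b)$ be a constant controllable pair with $n\ge5$, and let $U=[-b,b]$. Suppose that $A$ has only real eigenvalues, or that $T$ is small enough. Then $N(\varepsilon)=(\log1/\varepsilon)^{2+o(1)}$, and the least size of $S_K$ is $(\log K)^{2+o(1)}$.*

**Proof:** By controllability, $\pi e^{sA}b\not\equiv0$ for $\pi\ne0$. If the eigenvalues are real, Rolle's theorem shows that this function has at most $n-1$ real zeros.

For the other case, suppose there were $n$ zeros in $[0,T]$ for a sequence of unit vectors $\pi$ and times $T\to0$. Each derivative of order less than $n$ would then vanish somewhere in $[0,T]$. A limiting $\pi$ would annihilate $b,Ab,\dots,A^{n-1}b$, which is impossible.

So Theorem 3.3 applies in both cases. Since $S_K$ is within $O(1/K)$ of $S$, it also bounds the size of $S_K$ from below. The upper bounds are Theorems 1.1 and 2.1. ///

**Remarks:** Some restriction on the dimension is needed in Theorem 3.3. The reachable set of the double integrator is bounded by two parabolas, and [2] gives $N(\varepsilon)=O(\log1/\varepsilon)$ for it. I have not determined the exponent for $n=3$ or $4$.

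The constants in Chapter II are large, and no useful dependence on $n$ or $q$ is claimed. The programs have real coefficients, and parts of them are obtained by existence arguments. Constraints on the state at intermediate times are not covered.

## ACKNOWLEDGMENTS

The question comes from the closing remarks of [13]. The idea of halving a scale at a fixed cost in inequalities is that of Ben-Tal and Nemirovski [2]. Working through a factorization of the slack follows Yannakakis [15] and the treatment of cyclic polytopes in [3].

Random linear hashing is due to Carter and Wegman [5], and the reduction to a small family of maps follows Newman [10]. The constants $c_W$ are a form of the classical Lipschitz envelope. Entropy was used to bound the size of linear programs by Braverman and Moitra [4].

The parity folding of controls, the potential (II.3.2), and their use for reachable sets are the contribution of this paper.

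## Appendix A: A Fact from Function Theory

The following lemma is classical. We include the short proof.

**A.1 Lemma:** *For each $\beta$ there are $d$ and $C_0$ with the following property. Every $f\not\equiv0$ that is holomorphic near $|z|\le6$ and satisfies (II.0.1) can be written $f=Qg$, where $Q$ is a polynomial of degree at most $d$ and $g$ is holomorphic with $C_0^{-1}\le|g|\le C_0$ on $|z|\le4$. Consequently:*

*(a) on $|z|\le3$ we have $|f'/f|\le C_0^2+\sum_\zeta|z-\zeta|^{-1}$, the sum being over the roots of $Q$ with multiplicity;*

*(b) if $D,D'$ are closed discs in $|z|\le3$, and $D'$ lies in the disc concentric with $D$ and $\lambda\ge1$ times as large, then $\max_{D'}|f|\le C_0^2\lambda^d\max_D|f|$.*

**Proof:** A scalar factor can be absorbed in $Q$, so we may assume $\max_{|z|\le3}|f|=1$. By Montel's theorem, the holomorphic functions on $|z|<6$ with this normalization and with modulus at most $\beta$ form a compact family.

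Given a member $f_0$, choose a circle $|z|=\rho$ with $4<\rho<5$ on which $f_0$ has no zero. For $f$ near $f_0$, let $Q$ be the monic polynomial whose roots are the zeros of $f$ inside this circle. By Hurwitz's theorem, $Q$ has constant degree and varies continuously with $f$. The quotient $f/Q$ has no zero on $|z|\le\rho$, and by the maximum principle it also varies continuously there. This gives $d$ and $C_0$ on a neighborhood of $f_0$, and finitely many such neighborhoods cover the family.

Part (a) follows from $f'/f=Q'/Q+g'/g$ and Cauchy's estimate for $g'$. Part (b) holds because enlarging a disc concentrically by the factor $\lambda$ multiplies the maximum of $|Q|$ by at most $\lambda^d$. ///

## References

[1] Baier, R. and F. Lempio, "Approximating Reachable Sets by Extrapolation Methods," in CURVES AND SURFACES IN GEOMETRIC DESIGN, A K Peters, (1994).

[2] Ben-Tal, A. and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Math. Oper. Res., Vol. 26, pp. 193-205, (2001).

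[3] Bogomolov, Y., S. Fiorini, A. Maksimenko and K. Pashkovich, "Small Extended Formulations for Cyclic Polytopes," Discrete Comput. Geom., Vol. 53, (2015); arXiv:1401.8138.

[4] Braverman, M. and A. Moitra, "An Information Complexity Approach to Extended Formulations," Proc. 45th ACM Symposium on Theory of Computing, (2013).

[5] Carter, J.L. and M.N. Wegman, "Universal Classes of Hash Functions," J. Comput. System Sci., Vol. 18, (1979).

[6] Doitchinov, B.D. and V.M. Veliov, "Parametrizations of Integrals of Set-Valued Mappings and Applications," J. Math. Anal. Appl., Vol. 179, (1993).

[7] Ferretti, R., "High-Order Approximations of Linear Control Systems via Runge-Kutta Schemes," Computing, Vol. 58, (1997).

[8] Haddad, S. and A. Halder, "The Curious Case of Integrator Reach Sets, Part I: Basic Theory," arXiv:2102.11423, (2021).

[9] Kaibel, V. and K. Pashkovich, "Constructing Extended Formulations from Reflection Relations," in FACETS OF COMBINATORIAL OPTIMIZATION, Springer, pp. 77-100, (2013).

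[10] Newman, I., "Private vs. Common Random Bits in Communication Complexity," Inform. Process. Lett., Vol. 39, (1991).

[11] Pietrus, A., T. Scarinci and V.M. Veliov, "High Order Discrete Approximations to Mayer's Problems for Linear Systems," SIAM J. Control Optim., Vol. 56, (2018).

[12] Rothvoß, T., "Some 0/1 Polytopes Need Exponential Size Extended Formulations," Math. Programming, Vol. 142, (2013).

[13] Van Slyke, R.M., "Mathematical Programming and Optimal Control Theory," Report ORC 68-21, Operations Research Center, University of California, Berkeley, (1968).

[14] Veliov, V.M., "Second-Order Discrete Approximation to Linear Differential Inclusions," SIAM J. Numer. Anal., Vol. 29, (1992).

[15] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," J. Comput. System Sci., Vol. 43, pp. 441-466, (1991).
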